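# The Price of the Coin in Randomized Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized gradient descent ascent (RGDA), introduced by Sebbouh, Cuturi and Peyré, makes a descent step with probability $p$ and an ascent step otherwise. They bound its complexity on nonconvex strongly concave problems by $O(\kappa^2\epsilon^{-2})$, while the best first-order methods need $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ gradients. We show that, for fixed $p$, step sizes cannot close this gap. With any predetermined steps, however long and of either sign, RGDA needs $\Omega(\kappa^{\gamma}\epsilon^{-2})$ iterations to be $\epsilon$-stationary in mean square, where
$$\gamma=\Big(1+\tfrac2\pi\arcsin\sqrt{1-p}\Big)^{-1}.$$
A fair coin gives $\gamma=2/3$. The exponent is exact for nearly quadratic inner problems whose max function is as smooth as the objective. On that class, an explicit schedule attains $\kappa^{\gamma+o(1)}\epsilon^{-2}$, whereas a loop of fixed size attains $\kappa^{1/2+o(1)}\epsilon^{-2}$. Randomizing the loop size therefore has a polynomial cost. We also find the optimal coin for weakly coupled quadratic games.

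## 1 Introduction

**Nonconvex strongly concave problems.** We study
$$\min_{\theta\in\mathbb R^d}\phi(\theta),\qquad \phi(\theta)=\max_{v\in\mathbb R^{d'}}F(\theta,v),$$
where $F$ is $L$-smooth and $\mu$-strongly concave in $v$, with condition number $\kappa=L/\mu$. Such problems arise in robust learning and entropic optimal transport.

**Descent ascent with a coin.** Epoch gradient descent ascent (EGDA) makes $m$ ascent steps before each descent step. Sebbouh et al. (2022) replace this loop by a coin that selects a descent step with probability $p=1/(m+1)$. With exact gradients, their Corollary 3.4 gives $\min_{t<k}\mathbb E\|\nabla\phi(\theta_t)\|^2=O(\kappa^2/k)$ for all $p\in[1/\kappa,1/2]$. Their experiments show little difference between the coin and the loop.

**Acceleration by step sizes.** On quadratics, well-chosen step sizes reduce the cost of gradient descent from $\kappa$ to $\sqrt\kappa$ (Young, 1953). Such schedules contain long steps whose overshoot is repaired by other steps. Under a coin, any of the repairs may be skipped. We ask how much acceleration survives.

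**Our Contributions.** The answer is governed by
$$\gamma(q)=\Big(1+\tfrac2\pi\arcsin\sqrt q\Big)^{-1}\in\big(\tfrac12,1\big),\qquad q\in(0,1).$$

*(i)* RGDA needs $\Omega(\kappa^{\gamma(1-p)}\epsilon^{-2})$ iterations under every step size schedule (Prop. 3.3). To our knowledge, the best previous bound covering all schedules is $\Omega(\sqrt\kappa\,\epsilon^{-2})$.

*(ii)* This exponent is attained on a nonconvex subclass that contains our hard instances. On the same subclass, EGDA attains the exponent $1/2$ (Prop. 3.4).

*(iii)* On weakly coupled quadratic games with condition numbers $\kappa_\theta=\kappa^r$ and $\kappa$, where $1/2<r<2$, the best coin and schedule cost $\Theta((\kappa_\theta\kappa)^{1/3})$ iterations per digit of accuracy (Cor. 4.1).

| Descent probability $p$ | $0.1$ | $1/4$ | $1/2$ | $3/4$ | $0.9$ |
|---|---|---|---|---|---|
| Exponent $\gamma(1-p)$ | $0.557$ | $3/5$ | $2/3$ | $3/4$ | $0.830$ |

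## 2 Background

This section fixes the problem classes and describes the closest earlier work.

### 2.1 Assumptions

**Smoothness and strong concavity.** Let $v^*(\theta)=\arg\max_vF(\theta,v)$. An instance is a function $F$, in any finite dimensions, together with a starting point $(\theta_0,v_0)$.

**Assumption 2.1.** $\nabla F$ is $L$-Lipschitz, each $F(\theta,\cdot)$ is $\mu$-strongly concave, and
$$\phi(\theta_0)-\inf\phi+L\|v_0-v^*(\theta_0)\|^2\le\Delta .$$

**Lemma 2.2** (Lin et al., 2020a, Lemma 4.3). *Under Assumption 2.1, $v^*$ is $\kappa$-Lipschitz, $\nabla\phi(\theta)=\nabla_\theta F(\theta,v^*(\theta))$, and $\phi$ is $2\kappa L$-smooth.*

**Nearly quadratic inner problems.** Our upper bound requires the ill-conditioning in $v$ to come from a quadratic term. The algorithm does not know this term.

**Assumption 2.3.** $F(\theta,v)=G(\theta,v)-\frac12\langle Qv,v\rangle$, where $0\preceq Q\preceq L\,\mathrm{Id}$ and each $G(\theta,\cdot)$ is $\mu$-strongly concave and $3\mu$-smooth. The function $\phi$ is $L_\phi$-smooth, with $L_\phi\ge L$.

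We write $\mathcal Q$ for the class of instances satisfying both assumptions with $L_\phi=L$.

### 2.2 Review of Lower Bounds and Step Size Schedules

**Definitions.** A *schedule* is a deterministic sequence $(\alpha_t,\eta_t)_{t\ge0}$ of pairs of real numbers. It may depend on $p$, on the horizon and on the constants of the class. As in Corollary 3.4 of Sebbouh et al. (2022), we measure the error by $\min_{t\le k}\mathbb E\|\nabla\phi(\theta_t)\|^2$.

**Lower bounds.** Zhang et al. (2021) and Li et al. (2021) prove an oracle lower bound $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$, which W. Wu et al. (2026) extend to arbitrary randomized algorithms. It is attained up to logarithms (Lin et al., 2020b), so a larger exponent must use the form of the algorithm. Existing bounds of that kind restrict the steps. Li et al. (2022) treat constant steps. Ha (2026) obtains tight bounds on the larger nonconvex-PŁ class for nonincreasing steps with a fixed ratio, and leaves nonmonotone and signed schedules open.

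**Long, random and negative steps.** Step sizes accelerate gradient descent beyond quadratics (Altschuler and Parrilo, 2024, 2025), and negative steps help descent ascent (Shugart and Altschuler, 2025). Y. Wu et al. (2026) use power-law steps for extragradient. They obtain a lower bound by averaging over scalar instances, as we do in Prop. 3.1. In all these works, every chosen step is executed. The use of fractal orderings to stabilize long steps is due to Lebedev and Finogenov (1971); see also Agarwal et al. (2021).

**Motivating the exponent.** Suppose a step of size $\eta$ is executed with probability $q$ on a quadratic of curvature $\lambda$. It multiplies the mean square error by $e^{h_q(\eta\lambda)}$, where
$$h_q(x)=\log\big(1-q+q(1-x)^2\big)=\log(1-2qx+qx^2).$$
For $\eta>0$, this multiplier is a polynomial in $\lambda$ whose zeros have arguments $\pm\arccos\sqrt q$. Halász (1999) showed that Markov's inequality has order $n^{2-a}$ for polynomials of degree $n$ with no zeros in a rhombus of angle $a\pi$ around the interval. For $a\pi=2\arccos\sqrt q$, this order is $n^{1/\gamma(q)}$. Our exponent reflects the same phenomenon, although our proofs do not use his theorem.

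## 3 Optimal Step Sizes for Randomized GDA

> **Algorithm 1: RGDA** (Sebbouh et al., 2022).
> For $t=0,1,2,\dots$, toss an independent coin and set
> $$(\theta_{t+1},v_{t+1})=\begin{cases}\big(\theta_t-\alpha_t\nabla_\theta F(\theta_t,v_t),\ v_t\big)&\text{with probability }p,\\ \big(\theta_t,\ v_t+\eta_t\nabla_vF(\theta_t,v_t)\big)&\text{with probability }1-p.\end{cases}$$

Our lower bounds rest on a one-step inequality. It compares the progress that a step can make at curvature $\mu$ with the growth it causes over all curvatures.

**Proposition 3.1.** *Let $0<q_0\le q<1$ and $\kappa=L/\mu\ge2$. There is a probability measure $\nu$ on $[\mu,L]$ such that, for all $\eta\in\mathbb R$,*
$$\int h_q(\eta\lambda)\,d\nu(\lambda)\ \ge\ c\log(1+\mu|\eta|)-C\kappa^{-\gamma(q)},$$
*where $c,C>0$ depend only on $q_0$. Consequently, for all real $\eta_0,\dots,\eta_{k-1}$,*
$$\max_{\lambda\in[\mu,L]}\sum_{t<k}h_q(\eta_t\lambda)\ \ge\ c\sum_{t<k}\log(1+\mu|\eta_t|)-Ck\kappa^{-\gamma(q)}.\tag{1}$$

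**Quadratic inner problems.** Let $N_q(\kappa,\delta)$ be the least $k$ for which some real steps satisfy $\sum_{t<k}h_q(\eta_t\lambda)\le\log\delta$ for all $\lambda\in[\mu,L]$. This is the optimal cost of reducing the mean square error on quadratics by a factor $\delta$.

**Corollary 3.2.** *In the setting of Prop. 3.1, for all $\delta\in(0,1)$,*
$$c\,\kappa^{\gamma(q)}\log\frac1\delta\ \le\ N_q(\kappa,\delta)\ \le\ C\,\kappa^{\gamma(q)}\log\frac{2}{(1-q)\delta}.$$

The upper bound is attained by steps that decay from $1/\mu$ to $1/L$ like a shifted power $t^{-1/\gamma(q)}$ and then stay constant.

### 3.1 A lower bound for all schedules

**Proposition 3.3.** *Let $0<p\le\bar p<1$, $\kappa\ge8$ and $k\ge1$. For every schedule, there is an instance in $\mathcal Q$ on which RGDA satisfies*
$$\min_{t\le k}\mathbb E\|\nabla\phi(\theta_t)\|^2\ \ge\ \frac{c\,L\Delta}{k\,\kappa^{-\gamma(1-p)}+\log(\kappa/p)},$$
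*where $c>0$ depends only on $\bar p$.*

Inequality (1) alone does not give this result, because it produces instability in $v$ while the error depends only on $\theta$. A schedule could pause the descent while $v$ is large, or cancel the damage with negative steps.

Our instance therefore has three blocks:

- A *chain* keeps $\nabla\phi$ large until the ascent steps have accumulated enough length.
- A *quadratic* punishes very long descent steps.
- A *recorder* turns an excursion of $v$ into a lasting error in $\theta$. It uses a quantity that drifts in proportion to $\alpha_t^2$, so changes of sign cannot erase the record.

### 3.2 A matching schedule

**Proposition 3.4.** *Let $p\in(0,1)$ and $\zeta>0$. There is a nonnegative schedule, depending only on $p,\zeta,L,\mu,L_\phi$, such that under Assumptions 2.1 and 2.3, RGDA satisfies*
$$\min_{t\le k}\mathbb E\|\nabla\phi(\theta_t)\|^2\le C_{p,\zeta}\,\frac{\kappa^{\gamma(1-p)+\zeta}L_\phi\Delta}{k+1}\qquad\text{for all }k\ge0.$$
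*For EGDA with any fixed loop size $m\ge1$, where each gradient step counts as one iteration and has its own step size, a schedule gives the same bound with exponent $\frac12+\zeta$ and constant $C_{m,\zeta}$.*

Let $K_p(\epsilon)$ be the least $k\ge1$ for which some RGDA schedule has error at most $\epsilon^2$ on all of $\mathcal Q$. The two propositions give the following.

**Corollary 3.5.** *Let $p\in(0,1)$, $\zeta>0$ and $\kappa\ge8$. If $\epsilon^2\le c_pL\Delta/\log\kappa$, then*
$$c_p\,\kappa^{\gamma(1-p)}\frac{L\Delta}{\epsilon^2}\ \le\ K_p(\epsilon)\ \le\ C_{p,\zeta}\,\kappa^{\gamma(1-p)+\zeta}\frac{L\Delta}{\epsilon^2}.$$

These results have two consequences.

**(a) The coin is polynomially slower than the loop.** For every fixed $m$, optimally tuned RGDA with $p=1/(m+1)$ loses a power of $\kappa$ against optimally tuned EGDA on $\mathcal Q$. For $m=1$, the loss is at least $\kappa^{1/6-o(1)}$.

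**(b) Optimality requires a vanishing $p$.** We have $\gamma(1-p)\ge\frac12+\frac{\sqrt p}{2\pi}$, and the constant in Prop. 3.3 is uniform over $p\le1/2$. In this range, RGDA can have complexity $O(\sqrt\kappa L\Delta\epsilon^{-2})$ for all small $\epsilon$ only if $p=O(1/\log^2\kappa)$.

**Discussion about the scope.** The lower bound holds on the whole class of Assumption 2.1. It also holds for the stochastic version of RGDA, since exact gradients are a special case. We prove that it is tight only on $\mathcal Q$, and the exponent on the whole class may be larger.

Two features of the original formulation matter. First, the steps are indexed by the iteration counter. Steps that depend on past tosses could wait for the desired outcome and simulate a fixed loop. Second, the error is a second moment, and our proof uses rare sequences of tosses. We claim no almost sure lower bound.

## 4 Applications

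### 4.1 Choosing the coin when both players are ill-conditioned

Lowering $p$ helps the ascent and hurts the descent. The trade-off is
$$\frac1{\gamma(p)}+\frac1{\gamma(1-p)}=3.\tag{2}$$
Consider the games
$$F(\theta,v)=\tfrac12\langle A\theta,\theta\rangle+\langle\theta,Bv\rangle-\tfrac12\langle Qv,v\rangle,\qquad\|A^{-1/2}BQ^{-1/2}\|\le\tfrac12,$$
where $A$ and $Q$ are symmetric with spectra in $[L/\kappa_\theta,L]$ and $[L/\kappa,L]$. Let $\mathcal E_k=\langle A\theta_k,\theta_k\rangle+\langle Qv_k,v_k\rangle$.

**Corollary 4.1.** *Fix $r\in(\frac12,2)$. Let $\kappa\ge4$, $\kappa_\theta=\kappa^r$ and $0<\delta\le\frac12$. The least $k$ for which some $p$ and some schedule ensure $\mathbb E\,\mathcal E_k\le\delta\mathcal E_0$ on all these games is*
$$\Theta\Big((\kappa_\theta\kappa)^{1/3}\log\frac1\delta\Big),$$
*with constants depending only on $r$. This order is attained at*
$$p^*=\sin^2\Big(\frac\pi2\cdot\frac{2r-1}{r+1}\Big).$$

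When $\kappa_\theta=\kappa$, the fair coin is optimal and costs $\kappa^{2/3}$. Here no choice of $p$, even one depending on $\kappa$, restores $\sqrt\kappa$.

### 4.2 Distributionally robust optimization

The robust learning problem in Sebbouh et al. (2022) has the form $F=\frac1n\sum_jF_j(\theta,v_j)$, with one adversarial variable per example. With independent uniform minibatches of size $b$, each $v_j$ moves with probability $q=(1-p)b/n$ at every iteration.

Suppose that $\theta$ is frozen and that the $F_j(\theta,\cdot)$ are quadratics with curvatures in $[\mu,L]$. The mean square error is a sum over $j$, so the optimal worst-case cost of reducing it by a factor $\delta$ is exactly $N_q(\kappa,\delta)$. By Cor. 3.2, for fixed $q$ its exponent is $\gamma(q)\ge1-\sqrt{b/n}$. Small minibatches thus leave little room for acceleration by step sizes.

**Conclusion.** Once step sizes are optimized, the coin in RGDA changes the exponent of the condition number. We proved that this exponent is at least $\gamma(1-p)$ for every schedule, and that it equals $\gamma(1-p)$ on $\mathcal Q$. Its value for general or strongly coupled inner problems remains open.

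# APPENDIX

The proofs are divided into three parts.

- §A proves the results on quadratics: Prop. 3.1, Cor. 3.2 and Cor. 4.1.
- §B builds the hard instance of Prop. 3.3.
- §C builds the schedule of Prop. 3.4.

Dividing $F$ by $L$ and multiplying the steps by $L$, we assume throughout that $L=1$ and $\mu=1/\kappa$. The positive constants $c,C$ may change from line to line.

## A Proofs for quadratic problems

In §A.1–A.3, constants depend only on $q_0$. We write $h=h_q$ and $\gamma=\gamma(q)$.

### A.1 Preliminaries

The function $h$ vanishes at $0$, decreases on $(-\infty,1]$ to $\log(1-q)$, and then increases. Directly from its definition,
$$h(x)\ge h(|x|),\qquad \log q+2\log|1-x|\le h(x)\le2\log(1+|x|).\tag{3}$$
Also $h(x)\le-qx$ on $[0,1]$, and $h(x)\ge2\log(1-x)\ge-4x$ on $[0,\frac12]$. Expanding both sides shows that
$$h_q(x)\ge h_{q'}(qx/q')\qquad\text{for }0<q\le q'<1.\tag{4}$$

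**Lemma A.1.** *For $s\in(0,1)$,*
$$s\int_0^\infty h(x)x^{-1-s}dx=\int_0^\infty h'(x)x^{-s}dx=\frac{2\pi q^{s/2}}{\sin\pi s}\cos\frac{\pi s}{2\gamma}.$$
*This quantity is zero for $s=\gamma$ and negative for $s\in(\gamma,1)$.*

*Proof.* The first equality is an integration by parts. Let $z=\sqrt q\,e^{i\pi/(2\gamma)}$. Since $\pi/(2\gamma)=\pi/2+\arcsin\sqrt q$, we have $\operatorname{Re}z=-q$. Hence $h(x)=\log|1+zx|^2$ and $h'(x)=2\operatorname{Re}\frac z{1+zx}$.

Euler's formula $\int_0^\infty\frac{zx^{-s}}{1+zx}dx=\frac{\pi z^s}{\sin\pi s}$ holds for $z>0$, and extends analytically to $|\arg z|<\pi$. Taking twice its real part gives the result. ∎

**Lemma A.2.** *Let $\Psi(x)=\int_1^\infty h(xu)\,\gamma u^{-1-\gamma}du$. Then*
$$\Psi(x)=-\gamma x^\gamma\int_0^xh(y)y^{-1-\gamma}dy\qquad(x>0).\tag{5}$$
*Moreover, $c\log(1+|x|)\le\Psi(x)\le2\log(1+|x|)+4$ on $\mathbb R$, and $\Psi(x)\le Cx$ on $[0,1]$.*

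*Proof.* Identity (5) follows from the substitution $y=xu$ and Lemma A.1. By (3), $h(xu)\le2\log(1+|x|)+2\log u$ for $u\ge1$. Thus $\Psi(x)\le2\log(1+|x|)+2/\gamma$, and $2/\gamma\le4$.

Inserting the two linear bounds on $h$ in (5) gives $\Psi(x)\ge qx$ on $[0,1]$ and $\Psi(x)\le4x/(1-\gamma)$ on $[0,\frac12]$. Together with the logarithmic upper bound, the latter gives $\Psi(x)\le Cx$ on $[0,1]$.

For $x\ge1$, monotonicity of $h$ on $[1,\infty)$ gives
$$\Psi(x)\ge\max\{\Psi(1),h(x)\}\ge\max\{q,\ \log q+2\log(x-1)\}\ge c\log(1+x).$$
Finally, $\Psi(x)\ge\Psi(|x|)$ by (3). ∎

### A.2 Proof of Proposition 3.1

Let $\nu$ have density
$$\kappa^{-\gamma}\big(\gamma\lambda^{-1-\gamma}\mathbf 1_{[\mu,1]}(\lambda)+2\cdot\mathbf 1_{[1/2,1]}(\lambda)\big).$$
Its mass is $\kappa^{-\gamma}(\kappa^\gamma-1+1)=1$, and
$$\int h(\eta\lambda)\,d\nu=\Psi(\mu\eta)+\kappa^{-\gamma}\Big(2\int_{1/2}^1h(\eta\lambda)\,d\lambda-\Psi(\eta)\Big).\tag{6}$$

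We claim that $2\int_{1/2}^1\log|1-\eta\lambda|\,d\lambda\ge\log(1+|\eta|)-4$. If $|\eta|\le\frac12$, the left side is at least $-\log2$, which suffices. Otherwise it equals
$$\log|\eta|+2\int_{1/2}^1\log|\lambda-1/\eta|\,d\lambda\ \ge\ \log|\eta|+2\int_{-1/4}^{1/4}\log|t|\,dt=\log|\eta|-1-\log4,$$
and $|\eta|\ge(1+|\eta|)/3$ proves the claim.

By (3) and Lemma A.2, the bracket in (6) is therefore at least $\log q-12$. The lower bound on $\Psi(\mu\eta)$ gives the one-step inequality. Summing it over $t$ gives (1). ∎

### A.3 Proof of Corollary 3.2

The lower bound follows from (1). For the upper bound, take an integer $M\ge1$ and set
$$f(u)=\kappa(M/u)^{1/\gamma},\qquad N=\lceil M\kappa^\gamma\rceil,$$
so that $f(N)\le1$. Fix $\lambda\in[\mu,1]$. Substituting $y=\lambda f(u)$ and using Lemma A.2,
$$\int_M^Nh(\lambda f(u))\,du=-M\Psi(\kappa\lambda)+N\Psi(\lambda f(N))\le-cM\log(1+\kappa\lambda)+CN\lambda.$$
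The sum $\sum_{j=M}^{N-1}h(\lambda f(j))$ exceeds this integral by at most the total variation of $h$ on $[0,\kappa\lambda]$. That variation is at most $2\log(1+\kappa\lambda)+2\log\frac1{1-q}$.

Use the steps $f(M),\dots,f(N-1)$, followed by $\lceil CN/q\rceil$ steps equal to $1$. Each unit step contributes $h(\lambda)\le-q\lambda$, so together they cancel the term $CN\lambda$. Since $\kappa\lambda\ge1$, whenever $cM\ge2$ the total is at most
$$-(cM-2)\log2+2\log\frac1{1-q}.$$
This is at most $\log\delta$ for some $M\le C\log\frac2{(1-q)\delta}$. ∎

### A.4 Proof of Corollary 4.1

By the definition of $p^*$ and (2),
$$\kappa_\theta^{\gamma(p^*)}=\kappa^{\gamma(1-p^*)}=(\kappa_\theta\kappa)^{1/3}.$$

**Lower bound.** Taking $B=0$ shows that $k\ge\max\{N_p(\kappa_\theta,\delta),N_{1-p}(\kappa,\delta)\}$. By (4), $N_q$ is nonincreasing in $q$. Either $p\le p^*$ or $1-p\le1-p^*$, and Cor. 3.2 gives the bound in both cases.

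**Upper bound.** Take $p=p^*$. Alternate an ascent phase, in which $\alpha_t=0$, with a descent phase, in which $\eta_t=0$. Each phase uses the steps of Cor. 3.2 for accuracy $1/64$.

Let $x^2=\mathbb E\langle A\theta,\theta\rangle$ and $y^2=\mathbb E\langle Qv,v\rangle$. In these norms, both best response maps have norm at most $\frac12$. After the two phases, the new values satisfy
$$y'\le\tfrac x2+\tfrac18\big(y+\tfrac x2\big),\qquad x'\le\tfrac{y'}2+\tfrac18\big(x+\tfrac{y'}2\big).$$
Hence $\max(x',y')\le\frac{11}{16}\max(x,y)$, and $O(\log(1/\delta))$ pairs of phases suffice. ∎

## B Proof of Proposition 3.3

Constants now depend only on $\bar p$. Let $q=1-p$, $\gamma=\gamma(q)$ and
$$P=k\kappa/p\ge8,\qquad n=\big\lceil C_1(k\kappa^{-\gamma}+\log P)\big\rceil.$$
A constant $A\ge3$ is fixed in §B.2, and then $C_1\ge1$ is fixed in §B.3. Define two indices, each equal to $k$ if no suitable $j$ exists:

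- $j_1$ is the first $j<k$ with $|\alpha_j|\ge1/P$ and $\sum_{t<j}\log(1+\mu|\eta_t|)\ge(n-2)\log\frac76$.
- $j_2$ is the first $j<k$ with $|\alpha_j|>P^A$.

The instance is a sum $F_1+F_2+F_3$ of functions of disjoint variables, with max functions $\phi_1,\phi_2,\phi_3$. RGDA acts on each block separately, with the same coins. The blocks handle the times $t\le j_1$, $t>j_2$ and $j_1<t\le j_2$, respectively. A block is omitted if its range of times is empty.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

### B.1 The chain

This block adapts the zero-chain of Carmon et al. (2020). Passing the links through dual variables follows Li et al. (2021) and Zhang et al. (2021, 2026).

Let $g=1+\tanh$. Let $\psi$ be smooth and bounded, with $\psi(z)=z$ on $[-1,1]$, $|\psi'|\le1$ and $|\psi''|\le\frac14$. Fix $\beta\in(0,\frac12]$ with $2\beta\sup|\chi''|\le\frac14$. For $x,z\in\mathbb R^n$, with the convention $z_0=1$, set
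$$\Gamma(x,z)=\sum_{i=1}^n\Big[\tfrac12\min(x_i,0)^2-\beta\chi(z_{i-1})g(x_i)-\tfrac12z_i^2+\psi(z_i)\chi(x_i)-\tfrac12\chi(x_i)^2\Big].$$
Its partial derivatives are
$$\partial_{x_i}\Gamma=\min(x_i,0)-\beta\chi(z_{i-1})g'(x_i)+\big(\psi(z_i)-\chi(x_i)\big)\chi'(x_i),$$
$$\partial_{z_i}\Gamma=-z_i+\psi'(z_i)\chi(x_i)-\beta\chi'(z_i)g(x_{i+1}),$$
where the last term is absent for $i=n$.

**Regularity.** Each partial derivative is a Lipschitz function of at most three neighboring variables. Hence $\nabla\Gamma$ has an absolute Lipschitz constant. The Hessian in $z$ is diagonal, with entries in $[-\frac32,-\frac12]$. By Lemma 2.2, $\bar\Gamma=\max_z\Gamma(\cdot,z)$ is also smooth with an absolute constant.

Set $F_1(\theta,v)=\Gamma(b\theta,\sqrt{2\mu}\,v)$ and start at the origin. The curvature in $v$ lies in $[\mu,3\mu]$, and $3\mu\le\frac38$. For a small absolute constant $b\le\frac12$, both $F_1$ and $\phi_1$ are therefore $1$-smooth. Assumption 2.3 holds with $Q=0$.

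**Gap and gradient.** The derivative $\partial_{z_i}\Gamma$ is nonnegative at $z_i=0$ and nonpositive at $z_i=\chi(x_i)$. So the maximizer satisfies $0\le z_i^*\le\chi(x_i)$. If $x_i\ge1$, the derivative vanishes at $z_i=1$, so $z_i^*=1$.

In particular, the initial dual error is zero. Since $\bar\Gamma(0)\le0$ and $\bar\Gamma(x)\ge\Gamma(x,(\chi(x_i))_i)\ge-n$, the initial gap is at most $n$.

Suppose $x_n<1$, and let $i$ be the first index with $x_i<1$. Then $z^*_{i-1}=1$, so
$$\partial_i\bar\Gamma(x)\le\min(x_i,0)-\beta g'(x_i)\le-\beta g'(1).\tag{7}$$

**Progress.** In the variables $(x,z)$, the step sizes are $b^2\alpha_t$ and $2\mu\eta_t$. Fix any sequence of tosses, and let $t_i$ be the first time at which $x_i>\frac12$. The coordinate $z_i$ stays at $0$ up to time $t_i$. The coordinate $x_{i+1}$ stays at $0$ until $z_i$ has left $[-\frac12,\frac12]$.

Suppose $t_{i+1}\le k$. Then $t_i<t_{i+1}$, and both $z_i$ and $x_{i+1}$ move from $0$ to outside $[-\frac12,\frac12]$ between these times. While the respective coordinate is inside this interval, we have $|\partial_{z_i}\Gamma|\le\frac32$ and $|\partial_{x_{i+1}}\Gamma|\le1$. Therefore
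$$\sum_{t_i\le t<t_{i+1}}\mu|\eta_t|>\tfrac16,\qquad\sum_{t_i\le t<t_{i+1}}|\alpha_t|>2.$$
The first inequality implies $\sum_{t_i\le t<t_{i+1}}\log(1+\mu|\eta_t|)\ge\log\frac76$. The second gives an index in $[t_i,t_{i+1})$ with $|\alpha_t|\ge1/P$.

If $t_n\le j_1$, some $j\in[t_{n-1},t_n)$ would thus satisfy both conditions defining $j_1$, although $j<j_1$. Hence $t_n>j_1$. By (7), for every sequence of tosses,
$$\|\nabla\phi_1\|\ge b\beta g'(1)\qquad\text{at all times }t\le j_1.\tag{8}$$

### B.2 Very long descent steps

Let $j_2<t\le k$. Use (4) to compare $h_p$ with $h_{\bar p}$, and apply (1) on the interval $[P^{-2},1]$. Since $p\ge1/P$ and $kP^{-2\gamma(\bar p)}\le1$, there is $\lambda_t\in[P^{-2},1]$ with
$$\sum_{i<t}h_p(\alpha_i\lambda_t)\ge c(A-3)\log P-C\ge5\log P,$$
where the last inequality fixes $A$.

Let $F_2=\frac12\sum_{j_2<t\le k}\lambda_ts_t^2$, with one primal coordinate $s_t$ for each such $t$, initialized at $P^{-1/2}$. This block is $1$-smooth, has no dual variable, and has gap at most $1$. At time $t$, the coordinate $s_t$ gives
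$$\mathbb E\|\nabla\phi_2\|^2\ge P^{-4}\cdot P^{-1}\cdot P^5=1\qquad(j_2<t\le k).\tag{9}$$

### B.3 The recorder

Suppose $j_1<j_2$. Apply (1) on $[2\mu,\frac12]$, whose endpoints have ratio $\kappa/4\ge2$. By the definition of $j_1$, some $\lambda$ in this interval satisfies
$$\sum_{t<j_1}h_q(\eta_t\lambda)\ge cn-C-Ck\kappa^{-\gamma}.\tag{10}$$

Fix a smooth compactly supported $U:\mathbb R^2\to\mathbb R$ such that
$$U(u)=\tfrac12(1+u_1)^2-\tfrac12(1+u_2)^2\qquad\text{for }\|u\|\le1.$$
Choose $M\ge1$ with $2^M\ge\prod_{t<k}(1+|\eta_t|)$. The block has primal variables $y_1,\dots,y_M\in\mathbb R^2$ and one dual variable $w$:
$$F_3(y,w)=\frac a2\|y\|^2-\frac\lambda2w^2+\rho R(y,w),\qquad R(y,w)=\sum_{m=1}^M4^m\chi(2^{-m}|w|)\,U(2^{-m}y_m).$$
Here $\rho=\rho_0P^{-A-1}$ and $a=\rho^2P^{-A-3}/16$, for a small absolute constant $\rho_0\le\frac18$. We start at $y=0$ and $w=1$.

**Regularity.** The Hessian of $R$ in $y$ is block diagonal with bounded blocks. At each $w$, at most one summand has a nonzero derivative involving $w$, because the intervals $(2^{m-1},2^m)$ are disjoint. Hence $\|\nabla^2R\|\le C_0$ for an absolute constant $C_0$. Choose $\rho_0\le1/(3C_0)$, so that $C_0\rho\le\mu$.

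Then $F_3$ is $1$-smooth and has the form in Assumption 2.3 with $Q=\lambda-2\mu$. Since $\partial_wF_3(y,0)=0$, the maximizer is always $w=0$. Thus $\phi_3(y)=\frac a2\|y\|^2$. The initial gap is $0$ and the initial squared dual error is $1$.

**The dual variable becomes large.** We have $|\partial_wR|\le C_0|w|$. An ascent step at time $t$ therefore multiplies $w$ by $1-\eta_t\tilde\lambda_t$, where $\tilde\lambda_t$ depends only on earlier tosses and $|\tilde\lambda_t-\lambda|\le C_0\rho$. In particular, $\tilde\lambda_t\in[\mu,1]$, and $|w_t|\le2^M$ for $t\le k$.

For all real $x$,
$$|xh_q'(x)|=\frac{2q|x||x-1|}{p+q(x-1)^2}\le2+\sqrt{q/p}\le\frac3p.$$
It follows that $|h_q(\eta_t\tilde\lambda_t)-h_q(\eta_t\lambda)|\le3C_0\rho\kappa/p\le1/k$. Conditioning on the past at each step and using (10),
$$\mathbb E\,w_{j_1}^2\ge\exp\big(cn-C-Ck\kappa^{-\gamma}\big).\tag{11}$$

**The primal variable keeps a record.** Fix $t\in(j_1,j_2]$, so that $\sum_{i<t}|\alpha_i|\le P^{A+1}$. Fix $m$ and write $u=2^{-m}y_m$. A descent step at time $i$ acts by
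$$u\leftarrow u-\alpha_i\big(\rho\chi_i\nabla U(u)+au\big),\qquad\chi_i=\chi(2^{-m}|w_i|).$$
Inside the unit ball, this moves $u$ by at most $4\rho|\alpha_i|$. Hence $\|u\|\le4\rho_0\le\frac12$ up to time $t$.

Let $V(u)=(1+u_1)(1+u_2)$. This function is $3$-Lipschitz on the unit ball, and $V\ge\frac14$ along the trajectory. Without the term $au$, the step would multiply the two factors of $V$ by $1-\alpha_i\rho\chi_i$ and $1+\alpha_i\rho\chi_i$. So at each descent step, the increment of $V$ is at most
$$-\tfrac14\alpha_i^2\rho^2\chi_i^2+2a|\alpha_i|.$$

Now suppose that $|w_{j_1}|\ge2$ and that toss $j_1$ selects a descent step. Choose $m\le M$ with $2^m\le|w_{j_1}|<2^{m+1}$, so that $\chi_{j_1}=1$. At time $t$,
$$V(u)\le1-\frac{\rho^2}{4P^2}+2aP^{A+1}=1-\frac{\rho^2}{8P^2}.$$
As $V(0)=1$, we get $\|u\|\ge\rho^2/(24P^2)$, and thus $\|\nabla\phi_3\|\ge a\rho^2|w_{j_1}|/(48P^2)$. Toss $j_1$ is independent of $w_{j_1}$, so
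$$\mathbb E\|\nabla\phi_3\|^2\ge p\Big(\frac{a\rho^2}{48P^2}\Big)^2\big(\mathbb E\,w_{j_1}^2-4\big).$$
The prefactor is at least $P^{-C}$, with $C$ independent of $C_1$. By (11), a large enough $C_1$ gives
$$\mathbb E\|\nabla\phi_3\|^2\ge1\qquad(j_1<t\le j_2).\tag{12}$$

### B.4 Combining the blocks

By (8), (9) and (12), the sum satisfies $\mathbb E\|\nabla\phi(\theta_t)\|^2\ge c$ for every $t\le k$. It belongs to $\mathcal Q$ with $n+2$ in place of $\Delta$.

Let $\ell^2=\Delta/(n+2)$. Replace $F$ by $\ell^2F(\cdot/\ell)$ and multiply the starting point by $\ell$. This preserves all curvature bounds, and multiplies trajectories and gradients by $\ell$. The new instance is in $\mathcal Q$ and has error at least $c\Delta/(n+2)$.

Finally, $\log k\le\log\kappa+k\kappa^{-\gamma}$, so $n+2\le C\big(k\kappa^{-\gamma}+\log(\kappa/p)\big)$. ∎

## C Proof of Proposition 3.4

Fix $q\in(0,1)$ and $s\in(\gamma(q),1)$, and write $h=h_q$. Constants now depend only on $q$ and $s$.

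The order of the steps now matters, since long steps amplify the nonquadratic part of the gradient. We arrange power-law steps so that every stretch of the schedule is nearly stable.

### C.1 The ascent steps

Let $(x_k)$ be the van der Corput sequence: if $k=\sum_id_i2^i$ in binary, then $x_k=\sum_id_i2^{-i-1}$. For a cap $H\ge1$ and a constant $\sigma\in(0,1]$ chosen below, set
$$\eta_k=\min\big\{H,\ \max\{1,(\sigma/x_k)^{1/s}\}\big\}\quad(k\ge1),\qquad\tau_n=(2n)^{1/s}.$$

Let $I$ be any set of $n$ consecutive positive integers. The indices $k$ for which $x_k$ lies in a given dyadic interval of length $2^{-i}$ form a residue class modulo $2^i$. Their number in $I$ is thus within $1$ of $n2^{-i}$.

Choose $i_0$ with $n\le2^{i_0}<2n$. For $y\le1$, the interval $[0,y)$ splits into dyadic intervals of distinct lengths in $[2^{-i_0},y]$, plus a part of one dyadic interval of length $2^{-i_0}$. Each piece contributes a counting error of at most $1$. Taking $y=\sigma t^{-s}$ gives
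$$\big|\#\{k\in I:\eta_k>t\}-\sigma nt^{-s}\big|\le C\log(2+nt^{-s})\qquad(1\le t<H).\tag{13}$$

We also have
$$\#\{k\in I:\eta_k>\tau_n\}\le1,\qquad\sum_{k\in I}\min(\eta_k,\tau_n)\le C\tau_n.\tag{14}$$
The first bound holds because $\eta_k>\tau_n$ implies $x_k<2^{-i_0}$. The second follows by integrating $\#\{k\in I:\eta_k>t\}\le C(1+nt^{-s})$ over $t\in(0,\tau_n)$.

Define $\omega(x)=\min(x,x^s)$ and
$$S_I=\max_{\lambda\in[0,1]}\exp\Big(\tfrac12\sum_{k\in I}h(\eta_k\lambda)\Big),\qquad S_\emptyset=1.$$

**Lemma C.1.** *There are constants $\sigma\in(0,1]$ and $R_0\ge1$ such that, for all $H\ge1$ and all such $I$:*

*(a) if $n\ge R_0H^s$, then $\sum_{k\in I}h(\eta_k\lambda)\le-\omega(H\lambda)$ for all $\lambda\in[0,1]$;*

*(b) $S_I\le C\big(1+\max_{k\in I}\eta_k/\tau_n\big)$.*

*Proof.* (a) Let $J(x)=-\int_0^xh'(y)y^{-s}dy$. Near $0$, we have $J(x)\sim2qx^{1-s}/(1-s)$. The function $J$ increases on $[0,1]$ and then decreases to a limit, which is positive by Lemma A.1. Thus
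$$c\min(x,1)^{1-s}\le J(x)\le C\min(x,1)^{1-s}.$$
Since $h(\lambda)\le-q\lambda$, we can fix $\sigma$ so that $h(\lambda)+\sigma\lambda^sJ(\lambda)\le0$ on $[0,1]$.

For $\lambda>0$,
$$\sum_{k\in I}h(\eta_k\lambda)=nh(\lambda)+\int_\lambda^{H\lambda}h'(y)\,\#\{k\in I:\eta_k>y/\lambda\}\,dy.$$
Put $R=nH^{-s}$. Replacing the count by its main term in (13) gives
$$n\big[h(\lambda)+\sigma\lambda^sJ(\lambda)-\sigma\lambda^sJ(H\lambda)\big]\le-cR\,\omega(H\lambda).$$
Since $|h'(y)|\le C/(1+y)$, the error is at most
$$C\int_0^{H\lambda}\frac{\log(2+R)+\log(H\lambda/y)}{1+y}\,dy\le C\log(2+R)\,\omega(H\lambda).$$
Here we used $\int_0^x\frac{\log(x/y)}{1+y}dy=\int_0^x\frac{\log(1+y)}ydy\le C\omega(x)$. Choose $R_0$ so that $cR-C\log(2+R)\ge1$ for all $R\ge R_0$.

(b) Let $H'=(n/R_0)^{1/s}$, a constant multiple of $\tau_n$, and let $\bar\eta=\max_{k\in I}\eta_k$. If $H'\ge H$, part (a) gives $S_I\le1$. If $H'<1$, then $n<R_0$, and (3) and (14) give the claim.

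Otherwise, apply (a) to the steps capped at $H'$. By (13), this cap changes at most $C$ steps. Restoring one of them adds at most $C+2\log(1+\eta_k\lambda)$ to the sum, and by (14) at most one of them exceeds $\tau_n$. Using $1+\bar\eta\lambda\le(1+H'\lambda)(1+\bar\eta/H')$, we obtain
$$\sum_{k\in I}h(\eta_k\lambda)\le-\omega(H'\lambda)+C+C\log(1+H'\lambda)+2\log(1+\bar\eta/H').$$
The sum of the first three terms is bounded above by a constant. ∎

Let $N$ be the smallest power of two with $N-1\ge R_0H^s$. We call $\eta_1,\dots,\eta_{N-1}$ a *cycle*, and write $T=\sum_{k=1}^{N-1}\eta_k$. Intervals below are intervals of integers.

**Lemma C.2.** *We have $cH\le T\le CH$. If $I$ is a prefix or a suffix of $[1,N)$, then $S_I\le C$. Moreover,*
$$W:=\max_{1\le j<N}\sum_{j<k<N}\eta_kS_{(j,k)}\le CH\log N.$$

*Proof.* Since $H\le\tau_{N-1}\le CH$, (14) gives $T\le CH$. Since $x_{N/2}=1/N$, we have $T\ge\eta_{N/2}\ge cH$.

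If $2^i$ is the largest power of two dividing $k$, then $x_k\ge2^{-i-1}$ and $2^i\le\min(k,N-k)$. Thus $\eta_k\le\tau_{\min(k,N-k)}$, and Lemma C.1(b) bounds $S_I$ for prefixes and suffixes.

Fix $j<k$ and put $n=k-j$. At most one step in $(j,k]$ exceeds $\tau_n$, so $\eta_k\eta_i\le H\min(\eta_k,\tau_n)$ for all $i\in(j,k)$. Lemma C.1(b) gives
$$\eta_kS_{(j,k)}\le C\eta_k+CH\min(\eta_k/\tau_n,1).$$
By (14), the last minimum sums to at most $C$ over each range $2^l\le n<2^{l+1}$. There are at most $\log_2N$ such ranges. ∎

### C.2 Solving the inner problem

**Lemma C.3.** *Let $\delta\in(0,\frac12]$. There is a list of at most $C\kappa^s\log(2\kappa)\log(1/\delta)$ positive steps with the following property. Let Assumptions 2.1 and 2.3 hold, fix $\theta$, and let $\xi_k\in[0,1]$ be independent with mean $q$. Then the updates $v\leftarrow v+\xi_k\eta_k\nabla_vF(\theta,v)$ multiply $\mathbb E\|v-v^*(\theta)\|^2$ by at most $\delta$.*

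*Proof.* A full step of size $1$ multiplies the squared error by at most $1-\mu$. By convexity, its random version multiplies the mean square error by at most $1-q\mu$. This proves the lemma for $\kappa$ below any given constant.

For larger $\kappa$, take $H=c_0\kappa/\log\kappa\ge1$, with $c_0$ a small constant. Then $N\le C\kappa^s$, and $\varepsilon:=\mu H\log N\le Cc_0$ is as small as we wish. We show that one cycle multiplies the mean square error by at most $1-q\mu T\le1-c/\log\kappa$. Repeating the cycle then proves the lemma.

**Notation.** The error $u_k=v_k-v^*(\theta)$ satisfies
$$u_{k+1}=(\mathrm{Id}-\xi_k\eta_kQ)u_k-\xi_k\eta_ke(u_k),\qquad e(z)=\nabla_vG(\theta,v^*)-\nabla_vG(\theta,v^*+z).$$
The map $e$ is $3\mu$-Lipschitz, with $e(0)=0$ and $\langle e(z),z\rangle\ge\mu\|z\|^2$. These properties are invariant under rescaling, so we may assume that $u:=u_1$ is a deterministic unit vector. Write
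$$\|X\|_2=(\mathbb E\|X\|^2)^{1/2},\qquad\Pi_I=\prod_{k\in I}(\mathrm{Id}-\xi_k\eta_kQ),\qquad D^2=\langle\min(HQ,\mathrm{Id})\,u,u\rangle\le1,$$
where the minimum is applied to eigenvalues.

**The linear part.** We have $\mathbb E(1-\xi_kx)^2\le e^{h(x)}$. Diagonalizing $Q$ shows that $\|\Pi_IX\|_2\le S_I\|X\|_2$ whenever $X$ is independent of $(\xi_k)_{k\in I}$. Since $e^{-\omega(x)}\le1-\frac12\min(x,1)$, Lemma C.1(a) gives
$$\|\Pi_{[1,N)}u\|_2^2\le1-\tfrac12D^2.\tag{15}$$

For a prefix or suffix $I$, we also have
$$\|\Pi_Iu-u\|_2\le CD.\tag{16}$$
Indeed, at an eigenvalue $\lambda\le1/H$, all factors lie in $[0,1]$, so their product is within $T\lambda\le C\sqrt{H\lambda}$ of $1$. At larger eigenvalues, use $S_I+1\le C$.

**The error moves little during a cycle.** Unrolling the recursion gives
$$u_k=\Pi_{[1,k)}u-\sum_{j<k}\xi_j\eta_j\Pi_{(j,k)}e(u_j).$$
Let $b_k=\|u_k-u\|_2$ and $Z=\sum_{k<N}\eta_kb_k$. By (16),
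$$b_k\le CD+3\mu\sum_{j<k}\eta_jS_{(j,k)}(1+b_j).$$
Multiplying by $\eta_k$ and summing gives $Z\le CDT+3\mu W(T+Z)$. Since $3\mu W\le C\varepsilon\le\frac12$,
$$Z\le CT(D+\varepsilon).\tag{17}$$

**Contraction.** Write $u_N=\Pi_{[1,N)}u-r$, where $r=\sum_{j<N}\xi_j\eta_j\Pi_{(j,N)}e(u_j)$. The suffix bound and (17) give $\|r\|_2\le C\mu T$.

The matrices $\Pi_I$ are symmetric. Hence, by (16) and (17),
$$\begin{aligned}\mathbb E\langle u,r\rangle&=\sum_j\eta_j\,\mathbb E\big[\xi_j\langle\Pi_{(j,N)}u,e(u_j)\rangle\big]\\&\ge qT\langle u,e(u)\rangle-C\mu\sum_j\eta_j\big(D(1+b_j)+b_j\big)\\&\ge q\mu T-C\mu T(D+\varepsilon).\end{aligned}$$
Also $|\mathbb E\langle\Pi_{[1,N)}u-u,r\rangle|\le C\mu TD$. Combining these bounds with (15),
$$\mathbb E\|u_N\|^2\le1-\tfrac12D^2-2q\mu T+C\mu T(D+\varepsilon)+C\mu^2T^2.$$
Now use $C\mu TD\le\frac12D^2+\frac12C^2\mu^2T^2$ and $\mu T\le C\varepsilon$. The right side is at most $1-2q\mu T+C\varepsilon\mu T$, which is at most $1-q\mu T$ for small $c_0$. ∎

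### C.3 The outer iteration

**RGDA.** Take $q=1-p$ and $\gamma(q)<s<\min\{1,\gamma(q)+\zeta\}$. Let $n\le C\kappa^{\gamma(q)+\zeta}$ be the length of the list in Lemma C.3 for $\delta=1/(3\kappa^2)$.

A *round* consists of these $n$ ascent step sizes with $\alpha_t=0$, followed by one iteration with $\eta_t=0$ and $\alpha_t=\alpha:=1/(2L_\phi)\le\frac12$. The schedule repeats this round.

By $L_\phi$-smoothness, for any vector $g$,
$$\phi(\theta-\alpha g)\le\phi(\theta)-\tfrac\alpha2\|\nabla\phi(\theta)\|^2-\tfrac\alpha4\|g\|^2+\tfrac\alpha2\|g-\nabla\phi(\theta)\|^2.$$

At the start of round $i$, let $f_i$, $a_i$ and $r_i$ be the expectations of $\phi(\theta)-\inf\phi$, $\|\nabla\phi(\theta)\|^2$ and $\|v-v^*(\theta)\|^2$. Just before the last iteration of the round, let $g_i=\mathbb E\|\nabla_\theta F(\theta,v)\|^2$. The mean square dual error at that moment is at most $\delta r_i$. By Lemma 2.2,
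$$f_{i+1}\le f_i-\tfrac{p\alpha}2a_i-\tfrac{p\alpha}4g_i+\tfrac\delta4r_i,\qquad r_{i+1}\le2\delta r_i+2p\kappa^2\alpha^2g_i.$$

Set $E_i=f_i+r_i/(4\kappa^2)$. Since $\alpha\le\frac12$ and $\frac\delta4+\frac\delta{2\kappa^2}\le\frac1{4\kappa^2}$, we obtain
$$E_{i+1}\le E_i-\tfrac{p\alpha}2a_i,\qquad E_0\le\Delta.$$
At least $(k+1)/(n+1)$ rounds start at times $t\le k$. Summing over them gives
$$\min_{t\le k}\mathbb E\|\nabla\phi(\theta_t)\|^2\le\frac{4(n+1)L_\phi\Delta}{p\,(k+1)}.$$

**EGDA.** Since $\gamma(q)\to\frac12$ as $q\to1$, we can choose $q$ and $s$ with $\gamma(q)<s<\min\{1,\frac12+\zeta\}$. Apply Lemma C.3 with the constant multipliers $\xi_k=q$, that is, with the deterministic steps $q\eta_k$.

Place these $n$ steps in $\lceil n/m\rceil$ epochs. Give the last descent step the size $\alpha$, and set all other steps to zero. A round then takes at most $2(n+m)$ iterations, and the argument above applies with $p=1$. ∎
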